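\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Short Regret Analysis of Self-Play Posterior Sampling\\ for Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong et al.\ (2022) gave a $\sqrt{T}$ frequentist regret bound for a self-play posterior sampling algorithm in two-player zero-sum Markov games with general function approximation. Their analysis runs a variational argument once for each player, and the second run treats a data-dependent policy as fixed. We give a short proof of this bound for the same algorithm, assumptions and tuning. The proof bounds the \emph{joint} posterior density of the two sampled functions pointwise. The regret appears in the exponent, and one change of measure controls the random terms. The only probabilistic inequalities used are Jensen's inequality and Hoeffding's lemma, and no covering of the policy class is needed.
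\end{abstract}

\section{Introduction}

In a two-player zero-sum Markov game (MG) \citep{shapley}, a learner who controls both players seeks a policy that does well against its best response. With general function approximation, this can be done by optimism over confidence sets \citep{jin,huang}. \citet{xiong} proposed a posterior sampling alternative, \emph{Conditional Posterior Sampling with Booster}. Their main theorem bounds its expected regret over $T$ episodes by $O(\beta\sqrt{d\kappa T}+d)$, where $\beta$ bounds the values, $d$ is a decoupling coefficient and $\kappa$ measures prior mass.

Their proof has seventeen lemmas. It splits the regret between the two players. For each player it introduces a tempered posterior and a potential, bounds a variational problem from above and below, and takes a limit in the tempering parameter. There is also a difficulty specific to games: the second player's loss depends on the first player's policy, which is computed from the same data.

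In this paper we show that the analysis becomes easier when the two players are treated together. The contributions are as follows:
\begin{itemize}
\item The regret bound is proved, with explicit constants, from four short lemmas (Appendices~\ref{app:lemmas} and~\ref{app:main}). There is no tempering, variational problem or limit, and the regret is not split between the players.
\item The dependence between the players needs no separate argument. We change measure to the product prior, under which both sampled functions are independent of the data.
\end{itemize}

Two points in the original statement need care. First, we define the decoupling coefficient by the inequalities that the original proof applies, which differ from the one printed in its definition. Second, we display the lower-order terms that the original $O(\cdot)$ suppresses. Appendix~\ref{app:uniform} goes beyond the original analysis by removing the horizon from these terms. Appendix~\ref{app:examples} shows that the statement is false if either point is ignored.

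\subsection{Related Works}

The optimistic prior is due to \citet{zhang21}. The conditional likelihood, its analysis through the excess loss, and the online decoupling coefficient are due to \citet{dann}, whose single-agent proof is the one adapted by \citet{xiong}. \citet{zhong} extend the approach to other single-agent problems, and \citet{qiu} study model-based posterior sampling in MGs.

The closest later work is \citet{nguyen}, who point out that \citet{xiong} mishandle the statistical dependence in the min-player's analysis. (The proof of Lemma~17 of \citet{xiong} exchanges the expectation over the data with an expectation over a posterior built from those data.) Their remedy adds a uniform convergence argument to the analysis of \citet{dann}. Their resulting bounds, stated for offline learning, involve a covering number of the policy class. Our proof avoids both the argument and the extra quantity.

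Several of our ingredients are borrowed. The telescoping identity comes from \citet{jiang}. Exponential supermartingales \citep{zhang05} and the separation of odd and even steps already appear in \citet{xiong}. Lemma~\ref{lem:change} is the change of measure of \citet{dv}, applied to a product prior. Bounding a normalizing constant through the prior mass of a small ball is classical \citep{ggv}, and \citet{li} use a pathwise bound of this kind for feel-good Thompson sampling in contextual bandits. What we add is a pointwise bound for the conditional posterior and its use on the joint law of the two players.

\section{Problem Formulation}\label{sec:setup}

An episodic MG has horizon $H$, a fixed initial state $x^1$, transition kernels $\mathbb{P}_h$ and deterministic rewards $r^h\in[0,1]$. At step $h$ the max-player and the min-player see $x^h$ and choose $a^h$ and $b^h$. With $z^h=(x^h,a^h,b^h)$, the reward is $r^h(z^h)$ and $x^{h+1}\sim\mathbb{P}_h(\cdot\mid z^h)$. We write $\E_\pi$ for expectation over a trajectory of the policy pair $\pi=(\mu,\nu)$. All maps are assumed measurable.

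\paragraph{Performance metric.} Let $V_h^{\mu,\dagger}$ and $Q_h^{\mu,\dagger}$ be the value functions of a max-player policy $\mu$ against its best response. Let $V^*_h$ and $Q^*_h$ be those of a Nash equilibrium. If $\mu_t$ is played in episode $t$, then
\[
\Reg(T)=\sum_{t=1}^T R_t,\qquad R_t=V_1^*(x^1)-V_1^{\mu_t,\dagger}(x^1).
\]

\subsection{Function Approximation}

The learner has a class $\cF=\cF_1\times\dots\times\cF_H$ of tuples $g=(g^1,\dots,g^H)$ of functions of $z$. We set $g^{H+1}=0$, and $\|\cdot\|$ is the supremum norm over $h$ and $z$. For $g\in\cF$ and a max-player policy $\mu$, define
\[
V^{\N}_{g,h}(x)=\max_{\sigma}\min_{\tau}\sigma^\top g^h(x,\cdot,\cdot)\tau,\qquad
V^{\mu}_{g,h}(x)=\min_{\tau}\mu_h(x)^\top g^h(x,\cdot,\cdot)\tau,
\]
where $\sigma,\tau$ range over mixed actions and $\N$ stands for ``Nash''. The policy $\mu_f$ attains the maximum in $V^\N_{f,h}$, and $\nu_{f,g}$ attains the minimum in $V^{\mu_f}_{g,h}$. Ties are broken by a fixed rule, so $\mu_{f,h}$ depends only on $f^h$, and $\nu_{f,g,h}$ only on $(f^h,g^h)$.

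To treat both players at once, let a \emph{mode} $m$ be either $\N$ or a policy $\mu_f$ with $f\in\cF$. Put
\[
\cT^m_h g=r^h+\mathbb{P}_hV^m_{g,h+1},\qquad \cE^m_h(g)=g^h-\cT^m_hg,\qquad v^m(g)=V^m_{g,1}(x^1),
\]
and let $\cT^mg=(\cT^m_hg)_{h\le H}$, $Q^\N=Q^*$ and $Q^\mu=Q^{\mu,\dagger}$. By definition, $V^m_{g,h}$ is $1$-Lipschitz in $g^h$, and $V^\N_{f,h}=V^{\mu_f}_{f,h}$. In particular $\cT^\N f=\cT^{\mu_f}f$. The Bellman equations \citep{filar} read
\begin{equation}\label{eq:bellman}
\cT^mQ^m=Q^m,\qquad v^\N(Q^\N)=V_1^*(x^1),\qquad v^\mu(Q^\mu)=V_1^{\mu,\dagger}(x^1).
\end{equation}
The assumptions are those of \citet{xiong}.

\begin{assumption}[Realizability]\label{as:real}
$Q^m\in\cF$ for every mode $m$.
\end{assumption}
\begin{assumption}[Completeness]
$\cT^{\mu_f}g\in\cF$ for all $f,g\in\cF$.
\end{assumption}
\begin{assumption}[Boundedness]\label{as:bound}
For some $\beta>1$, all functions in all $\cF_h$ take values in $[0,\beta-1]$.
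\end{assumption}

\section{Algorithm}

We recall the algorithm of \citet{xiong}. Its inputs are $\eta,\lambda>0$ and a product prior $p_0=p_0^1\otimes\dots\otimes p_0^H$ on $\cF$. The history $S_{t-1}$ consists of the draws and trajectories of episodes $s<t$. We suppress $t$ in the following notation.

\paragraph{Likelihood.} For $u,g\in\cF$, let
\[
L^m_h(u,g)=\eta\sum_{s<t}\big[u^h(z_s^h)-r^h(z_s^h)-V^m_{g,h+1}(x_s^{h+1})\big]^2,\qquad L^m=\sum_{h=1}^HL_h^m .
\]
Since $p_0$ is a product, the conditional likelihood can be written in two ways:
\begin{equation}\label{eq:lik}
q^m(g)=\prod_{h=1}^H\frac{e^{-L^m_h(g,g)}}{\E_{u\sim p_0}e^{-L^m_h(u,g)}}
=\frac{e^{-L^m(g,g)}}{\E_{u\sim p_0}e^{-L^m(u,g)}} .
\end{equation}

\paragraph{Posterior distribution.} Set $\lambda_\N=\lambda$ and $\lambda_\mu=-\lambda$. The posterior in mode $m$ has density
\begin{equation}\label{eq:post}
p^m(g)=\frac{e^{\lambda_mv^m(g)}q^m(g)}{W^m},\qquad W^m=\E_{g'\sim p_0}\big[e^{\lambda_mv^m(g')}q^m(g')\big],
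\end{equation}
with respect to $p_0$.

\paragraph{The learning process.} In episode $t$ the main agent draws $f_t$ from $p^\N$ and sets $\mu_t=\mu_{f_t}$. The booster then draws $g_t$ from $p^{\mu_t}$, and the pair $\pi_t=(\mu_t,\nu_{f_t,g_t})$ is played.

\section{Sketch of the Main Ideas}

\subsection{Multi-Agent Decoupling Coefficient}

The gap $G_t=v^\N(f_t)-v^{\mu_t}(g_t)$ between the agents' estimates is at most a sum of Bellman residuals (Lemma~\ref{lem:value}). The decoupling coefficient compares such sums with the squared residuals under earlier policies,
\[
D^m_{t,h}(g)=\sum_{s<t}\E_{\pi_s}\big[\cE^m_h(g)(z^h)^2\big].
\]

\begin{definition}[Multi-agent decoupling coefficient]\label{def:dc}
For $\gamma>0$, $dc(\cF,MG,T,\gamma)$ is the least positive integer $K$ such that every sequence $(f_t,g_t)_{t\le T}$ in $\cF\times\cF$, with its induced $\mu_t$ and $\pi_t$, satisfies
\[
\sum_{t,h}\E_{\pi_t}\cE^{\N}_h(f_t)\le\gamma\sum_{t,h}D^\N_{t,h}(f_t)+\frac K{4\gamma},\qquad
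-\sum_{t,h}\E_{\pi_t}\cE^{\mu_t}_h(g_t)\le\gamma\sum_{t,h}D^{\mu_t}_{t,h}(g_t)+\frac K{4\gamma}.
\]
\end{definition}

These are the two inequalities that \citet{xiong} apply in proving their Theorems~2 and~3, which add up to their Theorem~1. Their Definition~1 prints the inequality only for $+\cE_h^{\mu_t}(g_t)$. That inequality alone does not imply the regret bound (Appendix~\ref{app:examples}). If the square in $D^m_{t,h}$ is instead placed outside the expectation, the coefficient can only grow, so our results cover that convention too.

\subsection{Complexity of $\cF$}

\begin{definition}
$\kappa(\epsilon)=\sup_{f,g\in\cF}\sum_{h=1}^H-\ln p_0^h\{u^h:\|u^h-\cT_h^{\mu_f}g\|\le\epsilon\}$.
\end{definition}

As in \citet{xiong}, this quantity is assumed finite. Since $\cT^\N g=\cT^{\mu_g}g$, we have
\begin{equation}\label{eq:mass}
p_0\{u:\|u-\cT^mg\|\le\epsilon\}\ge e^{-\kappa(\epsilon)}\qquad\text{for every mode $m$ and every $g\in\cF$.}
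\end{equation}

\subsection{The Joint Posterior}

Given the history, $(f_t,g_t)$ has density $\rho(f,g)=p^\N(f)\,p^{\mu_f}(g)$ with respect to $p_0\otimes p_0$. Applying \eqref{eq:mass} to the denominators in \eqref{eq:lik} and \eqref{eq:post} gives, for every history, a bound of the form
\[
\ln\rho(f_t,g_t)\le\lambda(G_t-R_t)-(\text{squared residuals})+(\text{constant})+(\text{six noise terms}).
\]
The left side has mean $I\ge0$, an averaged Kullback--Leibler divergence. Each noise term is easy to control for a \emph{fixed} pair $(f,g)$, and evaluating it at the sampled pair costs at most $I/7$. Thus $I$ drops out and never has to be estimated. What remains bounds $R_t$ in expectation by exactly the quantity that decoupling controls.

\section{Main Results}

\subsection{Theoretical Guarantee}

\begin{theorem}[Overall regret; Theorem~1 of \citealp{xiong}]\label{thm:main}
Suppose Assumptions~\ref{as:real}--\ref{as:bound} hold. Let $d\ge\sup_{\gamma\le1}dc(\cF,MG,T,\gamma)$ and $\kappa=\kappa(\beta/T^2)$. Take $\eta=1/(4\beta^2)$ and $\lambda=\sqrt{T\kappa/(\beta^2d)}$, and suppose $\lambda\beta^2\ge1$. Then
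\[
\E\Reg(T)\le24\beta\sqrt{d\kappa T}+\frac{4H}{\lambda}+\frac{2\beta}{T}.
\]
\end{theorem}

\subsection{Interpretation of Theorem~\ref{thm:main}}

The last two terms come from working at resolution $\beta/T^2$. Terms of the same two orders arise at the end of the proofs in \citet{xiong}, where they are absorbed into $O(\cdot)$. They are displayed in Theorem~1 of \citet{dann}. Once $T\kappa\ge H$, Theorem~\ref{thm:main} gives
\[
\E\Reg(T)\le30\beta\sqrt{d\kappa T}=O\big(\beta\sqrt{d\kappa T}+d\big).
\]
This covers all large $T$, because $\kappa(\beta/T^2)$ is positive and nondecreasing in $T$.

One may ask for more, namely a bound that is uniform in $H$ even for small $T$. The original proof does not give this, but our lemmas do when applied to truncated games.

\begin{proposition}[Uniformity in the horizon]\label{prop:uniform}
Under the conditions of Theorem~\ref{thm:main},
\[
\E\Reg(T)\le52\beta\sqrt{d\kappa T}+\frac{29}{\lambda}+\frac{6\beta}{T}.
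\]
In particular, $\E\Reg(T)\le87\beta\sqrt{d\kappa T}$ whenever $T\kappa\ge1$.
\end{proposition}

The condition $T\kappa\ge1$ cannot simply be dropped. Without it, no absolute constant $C$ gives $\E\Reg(T)\le C(\beta\sqrt{d\kappa T}+d)$; see Appendix~\ref{app:examples}.

\section{Conclusion}

The regret bound for self-play conditional posterior sampling follows from a pointwise bound on the joint posterior density and one change of measure. The same step accounts for the dependence of the booster's loss on the main agent's policy. It would be interesting to know whether the argument extends to games with more players, or yields a high-probability bound of the same order.

\appendix

\section{Useful Lemmas and Additional Notation}\label{app:lemmas}

Fix an episode $t\le T$ and put $\epsilon=\beta/T^2$. The excess loss is $\Delta^m_h(u,g)=L^m_h(u,g)-L_h^m(\cT^mg,g)$, and $\Delta^m=\sum_h\Delta^m_h$. Define
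\[
Y^m_h(g)=\frac{\eta}{10}D^m_{t,h}(g)-\Delta^m_h(g,g),\qquad
Z^m=\E_{u\sim p_0}e^{-\Delta^m(u,Q^m)},\qquad
I=\E\ln\rho(f_t,g_t).
\]
All losses and log-densities are bounded, so every expectation below is finite.

\begin{lemma}[Value decomposition]\label{lem:value}
For $f,g\in\cF$, $\mu=\mu_f$ and $\pi=(\mu,\nu_{f,g})$,
\[
v^\N(f)-v^\mu(g)\le\sum_h\E_\pi\big[\cE^\N_h(f)-\cE^\mu_h(g)\big].
\]
\end{lemma}

\begin{proof}
For any $w\in\cF$, telescoping gives
\[
\sum_h\E_\pi\cE^\mu_h(w)=v^\mu(w)-\E_\pi\sum_hr^h(z^h)+\sum_h\E_\pi\big[w^h(z^h)-V^\mu_{w,h}(x^h)\big].
\]
The last sum is nonnegative, because $V^\mu_{w,h}$ is a minimum over the min-player's actions. It vanishes for $w=g$, because $\nu_{f,g}$ attains that minimum. Subtract the case $w=g$ from the case $w=f$, and use $V^\mu_{f,h}=V^\N_{f,h}$.
\end{proof}

\begin{lemma}[Density bound]\label{lem:density}
Let $c=2\kappa+2H/T+\lambda\epsilon$. For every history, mode $m$ and $g\in\cF$,
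\[
\ln p^m(g)\le\lambda_m\big[v^m(g)-v^m(Q^m)\big]-\Delta^m(g,g)+\ln Z^m+c .
\]
\end{lemma}

\begin{proof}
Each bracket in the definition of $L^m$ lies in $[-\beta,\beta]$. So moving one argument of $L^m$ within $\cF$ by at most $\epsilon$ changes its value by at most $\delta:=2\beta\epsilon\eta HT=H/(2T)$.

Restrict the last denominator in \eqref{eq:lik} to $\|u-\cT^mg\|\le\epsilon$. By \eqref{eq:mass},
\[
\ln q^m(g)\le-\Delta^m(g,g)+\kappa+\delta .
\]
Next let $\|g'-Q^m\|\le\epsilon$. Replacing $Q^m$ by $g'$ in \eqref{eq:lik} moves two arguments in the numerator and one in the denominator, so $q^m(g')\ge e^{-3\delta}q^m(Q^m)$. Since $\cT^mQ^m=Q^m$, we have $q^m(Q^m)=1/Z^m$, and these $g'$ have prior mass at least $e^{-\kappa}$. Hence
\[
\ln W^m\ge\lambda_mv^m(Q^m)-\lambda\epsilon-3\delta-\ln Z^m-\kappa .
\]
Substitute both bounds into \eqref{eq:post}.
\end{proof}

\begin{lemma}[Exponential moments]\label{lem:moment}
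For non-random $m$, $g$ and $h$, we have $\E e^{7Y_h^m(g)}\le1$ and $\E[(Z^m)^7]\le1$.
\end{lemma}

\begin{proof}
Fix also $u\in\cF$. Episode $s$ contributes $\ell_s^h=\eta(y^2+2y\xi)$ to $\Delta_h^m(u,g)$, where
\[
y=(u^h-\cT^m_hg)(z_s^h),\qquad \xi=(\mathbb{P}_hV^m_{g,h+1})(z_s^h)-V^m_{g,h+1}(x_s^{h+1}).
\]
Condition on everything up to and including $z_s^h$. Then $y$ is fixed, and $\xi$ has mean zero and lies in an interval of length $\beta$. Hoeffding's lemma \citep{hoeffding} states that such a variable satisfies $\E e^{\theta\xi}\le e^{\theta^2\beta^2/8}$ for all real $\theta$. Using $\eta\beta^2=1/4$ and then $\eta y^2\le1/4$, we get
\begin{equation}\label{eq:step}
\E\big[e^{-7\ell_s^h}\,\big|\,\text{past},z_s^h\big]
\le e^{-7\eta y^2+(14\eta y)^2\beta^2/8}
=e^{-\frac78\eta y^2}\le1-\tfrac7{10}\eta y^2 .
\end{equation}
Take $u=g$ and average over $z_s^h$. This gives
\[
\E\big[e^{-7\ell^h_s}\mid S_{s-1},f_s,g_s\big]\le\exp\big(-\tfrac7{10}\eta\,\E_{\pi_s}[\cE_h^m(g)^2]\big),
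\]
and iterating over $s<t$ proves the first claim.

The right side of \eqref{eq:step} is at most $1$. Iterating over all pairs $(s,h)$ in time order therefore gives $\E e^{-7\Delta^m(u,g)}\le1$ for every $u$ and $g$. By Jensen's inequality, $\E[(Z^m)^7]\le\E_{u\sim p_0}\E e^{-7\Delta^m(u,Q^m)}\le1$.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
Let $U_1,\dots,U_J$ be bounded functions of $S_{t-1}$ and $(f,g)$, such that no two depend on the same step $(f^h,g^h)$. If $\E e^{7U_j(f,g)}\le1$ for every $j$ and every non-random $(f,g)$, then $\E\sum_jU_j(f_t,g_t)\le I/7$. In particular, $I\ge0$.
\end{lemma}

\begin{proof}
Let $U=\sum_jU_j$, and let $\E_0$ integrate $(f,g)$ over $p_0\otimes p_0$ with the history fixed. By the definition of $\rho$,
\begin{equation}\label{eq:cm}
\E\big[(e^{7U}/\rho)(f_t,g_t)\mid S_{t-1}\big]=\E_0e^{7U}.
\end{equation}
The steps are independent under $\E_0$. Two uses of Jensen's inequality give
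\[
7\,\E U(f_t,g_t)-I\le\E\ln\E_0e^{7U}=\sum_j\E\ln\E_0e^{7U_j}\le\sum_j\ln\E_0\E e^{7U_j}\le0 .
\]
Taking $U=0$ shows that $I\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $D_t=\sum_h[D^\N_{t,h}(f_t)+D_{t,h}^{\mu_t}(g_t)]$. Apply Lemma~\ref{lem:density} to $p^\N(f_t)$ and to $p^{\mu_t}(g_t)$, and add the results. By \eqref{eq:bellman},
\begin{equation}\label{eq:joint}
\ln\rho(f_t,g_t)\le\lambda(G_t-R_t)-\frac\eta{10}D_t+2c+X(f_t,g_t),
\end{equation}
where
\[
X(f,g)=\sum_{h\text{ odd}}Y^\N_h(f)+\sum_{h\text{ even}}Y^\N_h(f)
+\sum_{h\text{ odd}}Y^{\mu_f}_h(g)+\sum_{h\text{ even}}Y^{\mu_f}_h(g)+\ln Z^\N+\ln Z^{\mu_f}.
\]
Both $Y_h^\N(f)$ and $Y_h^{\mu_f}(g)$ depend only on steps $h$ and $h+1$ of $(f,g)$. So, by Lemma~\ref{lem:moment}, Lemma~\ref{lem:change} applies to each of the six terms of $X$, with $J=1$ for the last two. Thus $\E X(f_t,g_t)\le6I/7\le I$. The left side of \eqref{eq:joint} has mean $I$, and therefore
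\begin{equation}\label{eq:episode}
\E R_t\le\E[G_t-\gamma D_t]+\frac{2c}\lambda,\qquad \gamma:=\frac{\eta}{10\lambda}=\frac1{40\lambda\beta^2}\le1 .
\end{equation}
By Lemma~\ref{lem:value} and Definition~\ref{def:dc}, every sequence $(f_t,g_t)$ and every $\gamma\in(0,1]$ satisfy
\begin{equation}\label{eq:decouple}
\sum_{t=1}^T(G_t-\gamma D_t)\le\frac d{2\gamma}.
\end{equation}
Summing \eqref{eq:episode} over $t$ now gives
\[
\E\Reg(T)\le20\lambda\beta^2d+\frac{4T\kappa}\lambda+\frac{4H}\lambda+\frac{2\beta}T .
\]
Finally, $\lambda\beta^2d=T\kappa/\lambda=\beta\sqrt{d\kappa T}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

Neither this appendix nor the next is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}
\textbf{Choosing a step.} There is a step $n\le2\kappa+1$ at which all backups $\cT^m_ng$ lie within $2\epsilon$ of one another. If $H\le2\kappa+1$, take $n=H$, where every backup equals $r^H$. Otherwise, let $\kappa_h$ be the supremum of the $h$-th summand in the definition of $\kappa$. That summand depends only on $(f^{h+1},g^{h+1})$, so $\kappa=\sum_h\kappa_h$. Hence $\kappa_n<1/2$ for some $n\le2\kappa+1$. The $\epsilon$-balls around any two backups at step $n$ then have prior mass greater than $1/2$, so they intersect.

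\textbf{Truncating the posterior.} For $n\le k\le H$, let $p_k^m(g)$ be the conditional density of $g^{\le k}$ given $g^{>k}$ under $p^m$. By the product form of \eqref{eq:lik}, this is the posterior \eqref{eq:post} of the game stopped after step $k$ with terminal value $V^m_{g,k+1}$. Define $\tilde Q^{k+1}=g^{k+1}$ and $\tilde Q^h=\cT^m_h\tilde Q\in\cF_h$ for $h=k,\dots,1$. At step $n$, both $\tilde Q$ and $Q^m$ are backups. Bellman operators are $1$-Lipschitz, so $|v^m(\tilde Q)-v^m(Q^m)|\le2\epsilon$. The proof of Lemma~\ref{lem:density}, with $(k,\tilde Q)$ in place of $(H,Q^m)$, therefore gives
\[
\ln p_k^m(g)\le\lambda_m\big[v^m(g)-v^m(Q^m)\big]-\sum_{h\le k}\Delta^m_h(g,g)+\ln Z_k^m+2\kappa+\frac{2k}T+3\lambda\epsilon,
\]
where $Z^m_k=\E_{u\sim p_0}\exp(-\sum_{h\le k}\Delta^m_h(u,\tilde Q))$. For non-random $m$ and $g$, the function $\tilde Q$ is non-random, so $\E[(Z_k^m)^7]\le1$ as in Lemma~\ref{lem:moment}.

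Put $\rho_k(f,g)=p_k^\N(f)p_k^{\mu_f}(g)$, with $\rho_k=\rho$ for $k>H$, and let $I_k=\E\ln\rho_k(f_t,g_t)$. If $U$ depends only on steps $1,\dots,k$, then \eqref{eq:cm} holds with $\rho_k$ in place of $\rho$. To see this, first integrate $g^{\le k}$ given $(f,g^{>k})$, and then integrate $f^{\le k}$ given $f^{>k}$. So Lemma~\ref{lem:change} holds for such $U$ with $I_k$ in place of $I$, and $I_k\ge0$.

Now repeat the derivation of \eqref{eq:joint} for $\rho_k$. The six noise terms depend only on steps $1,\dots,k+1$. Writing $D_t^{\le n}$ for the part of $D_t$ with $h\le n$, we obtain
\[
I_k\le A_t+\frac{4k}T+\frac67I_{k+1},\qquad
A_t:=\E\Big[\lambda(G_t-R_t)-\frac\eta{10}D_t^{\le n}\Big]+4\kappa+6\lambda\epsilon .
\]
This holds for all $k\ge n$, since the case $k=H$ implies the cases $k>H$. Multiply by $(6/7)^{k-n}$ and sum over $k\ge n$ to get
\begin{equation}\label{eq:geo}
0\le I_n/7\le A_t+4(n+6)/T .
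\end{equation}

\textbf{Truncating the decoupling inequality.} Form $\tilde f_t$ from $f_t$ by replacing the steps after $n$ with those of $Q^*$. Form $\tilde g_t$ from $g_t$ in the same way, using $Q^{\mu_{\tilde f_t},\dagger}$. This leaves unchanged $G_t$, the policies up to step $n$, and the residuals before step $n$. The residuals at step $n$ move by at most $2\epsilon$, and later residuals vanish. So the new sequence has $\tilde D_t\le2D_t^{\le n}+16T\epsilon^2$. Applying \eqref{eq:decouple} to it with $\gamma=\eta/(20\lambda)$ yields
\[
\sum_{t=1}^T\Big(G_t-\frac\eta{10\lambda}D_t^{\le n}\Big)\le40\lambda\beta^2d+\frac1\lambda .
\]
Together with \eqref{eq:geo}, this gives
\[
\E\Reg(T)\le40\lambda\beta^2d+\frac{4T\kappa+4n+25}{\lambda}+\frac{6\beta}T .
\]
The first claim follows from $n\le2T\kappa+1$. If $T\kappa\ge1$, then both $1/\lambda$ and $\beta/T$ are at most $\beta\sqrt{d\kappa T}$, which gives the second.
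\end{proof}

\section{Two Examples Concerning the Statement}\label{app:examples}

Both examples have one state, $H=1$ and $T$ large. Realizability and completeness then reduce to $r\in\cF$.

\paragraph{The form of the decoupling inequality matters.} Let $\beta=2$, $M=4T$, $a\in\{0,1\}$ and $b\in\{1,\dots,M\}$, with ties broken toward $b=1$. Let $\cF=\{u_0,\dots,u_M\}$ carry the uniform prior, where $u_i(0,b)=1/2$ and $u_i(1,b)=\mathbf 1\{b\ne i\}$. Take $r=u_M$, so $\kappa=\ln(M+1)$. Every pair $(f,g)$ has $g-r\le0$ at the actions it plays. The inequality for $+\cE_h^{\mu_t}(g_t)$ alone would therefore allow $d=1$, and a regret bound of $O(\sqrt{T\ln T})$.

However, until $(1,M)$ is played, $u_0$ and at least $3T$ other functions have zero loss. During that time the main agent draws $u_0$ with probability at least $(1+Me^{-\lambda/2})^{-1}\ge1/2$. This is the only draw that plays $a=1$, and it incurs regret $1/2$. The booster answers it with $b=M$ with probability at most $1/(3T)$. So $(1,M)$ is never played with probability at least $2/3$, and $\E\Reg(T)\ge T/6$.

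\paragraph{A remainder is needed when $T\kappa$ is small.} Give the max-player two actions and the min-player one. Let $\beta=T^2$, so that $\epsilon=1$, and let $\cF=\{(1,0),(0,1),(3,0)\}$ with $r=(1,0)$. Three function--action pairs have a nonzero residual $y$, with $|y|=1,1,2$. If such a pair occurs $j$ times, its net contribution to either inequality of Definition~\ref{def:dc} is at most
\[
j|y|-\gamma y^2j(j-1)/2\le|y|+1/(2\gamma).
\]
Hence $d=22$ is admissible. Put $\kappa=d/(T\beta^2)$. Give $(3,0)$ prior mass $1-e^{-\kappa}$ and split the rest equally, so that $\kappa(\epsilon)=\kappa$. Then $\lambda\beta^2=1$ and $\beta\sqrt{d\kappa T}+d=44$. Since $\lambda\to0$ and $\eta T\to0$, the posterior density tends to $1$ uniformly over histories. Thus $(0,1)$ is drawn with probability $1/2-o(1)$ in every episode, and $\E\Reg(T)\ge(1/2-o(1))T$.

\end{document}
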